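\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bth}{\bm{\vartheta}}
\newcommand{\Cr}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{SHARP CONVERGENCE OF SPIKING SPARSE RECOVERY\\ UNDER NON-CONVEX PENALTIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive spiking sparse recovery algorithm (A-SSR) of Zhang, Yu and Zheng treats non-convex regularized least squares with integrate-and-fire neurons. Its existing guarantee is asymptotic, and it does not separate minimizers from saddle points. We prove that, for every dictionary and almost every stimulus, the firing rates converge to a critical point at the optimal rate $1/t$, and the neurons outside its support stop firing. For the exponential, logarithmic and arctangent penalties, convergence holds at a polynomial rate for every stimulus. For all subanalytic penalties the objective converges at the sharp rate $\log t/t$. If the thresholds are occasionally redrawn at random, the limit is a strict local minimizer for almost every stimulus. Finally, a six-neuron example shows that the firing rates can oscillate forever under the original hypotheses, so the exceptional stimuli cannot be removed in general.
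\end{abstract}

\section{Introduction}
Sparse recovery (SR) seeks to explain a stimulus $\bs\in\mathbb R^M$ by a few atoms of a dictionary $\bPhi=[\bphi_1,\dots,\bphi_N]\in\mathbb R^{M\times N}$. When the coefficients are to be encoded by firing rates, the usual formulation is
\begin{equation}\label{opt}
\min_{\ba\ge0}\ E(\ba)=\frac12\|\bs-\bPhi\ba\|_2^2+\lambda\sum_{i=1}^N g(a_i),\qquad\lambda>0.
\end{equation}
The choice $g(x)=x$ gives the non-negative LASSO. Concave penalties reduce its bias on large coefficients \cite{CWB}, but then $E$ may have many critical points.

Spiking networks for the convex case were built by Shapero et al.\ \cite{SRH}. Tang et al.\ \cite{TLD} proved convergence for non-negative dictionaries, assuming a unique minimizer and a condition on inter-spike intervals. Chou et al.\ \cite{CCL} obtained rates for non-negative least squares and $\ell_1$ minimization in a related model, and Oh and Lee \cite{OL} treat discrete-time networks with contractive weights. For non-convex $g$, Zhang, Yu and Zheng \cite{ZYZ} introduced A-SSR (see also the journal version \cite{ZYZE}). Their Theorem 1 asserts that the firing rates converge to a critical point of \eqref{opt} whenever $g$ is non-negative and subanalytic, $g'$ is continuous and non-negative, and $-1/\lambda<g''<0$. Du et al.\ \cite{DTLZ} state a similar theorem for other neuron models.

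These non-convex theorems give no rate, and they allow the limit to be a saddle point. There is also a gap in the argument of \cite{ZYZ}. It transfers convergence from an analog system \cite{BRR} whose equations agree with the spiking ones up to $O(1/t)$. Such an error is not integrable, and we show that it can destroy convergence.

In this paper we analyze the spikes directly. Theorem~\ref{main} is a quantitative replacement for the theorem of \cite{ZYZ}, and each of its general parts needs fewer hypotheses on $g$. Theorem~\ref{local} improves the limit from a critical point to a strict local minimizer, by changing only the thresholds. Theorem~\ref{counter} shows that the assertion of \cite{ZYZ} is false in its full generality. Table~\ref{tab} summarizes the guarantees.

Several ingredients come from earlier work. Potentials were read as gradients of a loss in \cite{BDM}, and rate coding is viewed as an iteration with step $1/(k+1)$ in \cite{OL}. Here that iteration turns out to be an inexact Frank--Wolfe method \cite{FW} on a box. For convex objectives its $\log k/k$ rate is classical, and its iterates may fail to converge \cite{BCP}. Harks \cite{Harks} proves a $1/k$ distance bound for Frank--Wolfe under monotonicity and coercivity. Our bound needs neither, and it holds at saddle points too. Sard's theorem is a standard route to non-degeneracy under linear perturbations in $\mathbb R^N$ \cite{BHWY}, whereas we may perturb only the $M$ entries of $\bs$. The use of noise to avoid unstable points follows the idea of \cite{Pem}.

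\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Penalty & Stimulus & Conclusion & Rate\\
\hline
$g'$ Lipschitz & every & $\ba(t)$ approaches the critical set & --\\
subanalytic & every & $E(\ba(t))$ converges & $\log t/t$ (sharp)\\
exp, log, arctan & every & $\ba(t)\to$ critical point & polynomial\\
$g''\ne0$ & almost every & $\ba(t)\to$ critical point & $1/t$ (sharp)\\
$g''\ne0$, random thresholds & almost every & $\ba(t)\to$ strict local minimizer & $\log\log t/t$\\
\hline
\end{tabular}
\caption{The guarantees proved in this paper.}\label{tab}
\end{table}

\section{Analysis of Adaptive Spiking Sparse Recovery}
Throughout, $\|\bphi_i\|_2=1$, $\bm\Omega=\bPhi^\top\bPhi$ and $\mathbf b=\bPhi^\top\bs$. Constants may depend on the instance and on the network parameters, but not on time. We describe the network, list the conditions on $g$, and then state and prove the convergence results.

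\subsection{The Network Dynamic}\label{dyn}
Let $\sigma_i$ be the spike train of neuron $i$, let $n_i(t)$ count its spikes in $[0,t)$, and let $a_i(t)=n_i(t)/t$ be its firing rate. With $\alpha(t)=\tau^{-1}e^{-t/\tau}\mathbf 1_{t\ge0}$, the soma current, its average and the potential are defined as in \cite{ZYZ}:
\begin{equation}\label{model}
\mu_i=b_i-\sum_{j\ne i}\Omega_{ij}\,\alpha*\sigma_j,\qquad
u_i(t)=\frac1t\int_0^t\mu_i,\qquad
\nu_i(t)=\int_0^t\mu_i-\lambda t\,g'(a_i(t))-n_i(t).
\end{equation}
Let $T>0$ be the refractory period and $R=1/T$. Neuron $i$ fires at time $t$ exactly when $\nu_i(t)\ge\theta_i(t)$ and it has not fired in $(t-T,t)$. In A-SSR the threshold is $\theta_i\equiv1$. These rules determine the trajectory uniquely, one spike time after another.

Write $\tilde n_j=\alpha*n_j=n_j-y_j$, where $y_j(t)$ is the sum of $e^{-(t-t')/\tau}$ over the spike times $t'<t$ of neuron $j$. Then $0\le y_j\le(1-e^{-T/\tau})^{-1}$ and $\int_0^t\alpha*\sigma_j=\tilde n_j(t)$. Hence
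\begin{equation}\label{grad}
u_i(t)=b_i-\sum_{j\ne i}\Omega_{ij}a_j(t)+O(1/t),\qquad
\nu_i(t)=-t\,\partial_iE(\ba(t))+\sum_{j\ne i}\Omega_{ij}y_j(t).
\end{equation}

The text of \cite{ZYZ} also holds the potential at $0$ during the refractory period, and imposes a floor at $0$. We omit these two rules. Each contradicts the identity for $\nu_i$ in \eqref{model}, on which the proof in \cite{ZYZ} rests, and each already biases the limit. To see this, let $\lambda g''=-3/4$ on $[0,R]$, and let $I=b_i-\lambda g'(0)$ satisfy $0<I<R/4$. A lone neuron that restarts from $0$ fires at a rate below $I$, although the critical point is $4I$. With only the floor, two neurons with the same atom fire together at intervals of at most $1/I+o(1)$ as $\tau\to0$, although the symmetric critical point has rates $4I/5$.

\subsection{Conditions on the Penalty $g(\cdot)$}
We always assume that $g'$ is Lipschitz on $[0,\infty)$. The following rules are used only where they are named.
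\begin{enumerate}
\item $g$ is subanalytic.
\item $g''$ is continuous and nowhere zero on $(0,\infty)$.
\item Either $g'$ is a non-zero rational function vanishing at infinity, or $g'(x)=\kappa e^{-\gamma x}$ with $\kappa,\gamma>0$.
\end{enumerate}
Every penalty admitted in \cite{ZYZ} has Lipschitz derivative and obeys rules 1 and 2. Indeed, its $g''$ is locally piecewise monotone and has the intermediate value property, so it is continuous. Rule 1 also covers $\ell_1$, SCAD and MCP. Rule 3 implies rule 1, and it covers all three penalties tested in \cite{ZYZ}: $1-e^{-\gamma x}$, $\log(x+\epsilon)$ and $\arctan(x/\eta)$.

The refractory period confines limiting rates to $K=[0,R]^N$. For $\ba\in K$ put
\[
G_i(\ba)=\max_{x\in[0,R]}\partial_iE(\ba)(a_i-x)\ge0,\qquad G=\sum_iG_i,\qquad \Cr=\{\ba\in K:G(\ba)=0\}.
\]
Thus $\Cr$ is the set of critical (KKT) points of $E$ on $K$. For $\ba^*\in\Cr$ let $S=\{i:0<a_i^*<R\}$. We call $\ba^*$ \emph{non-degenerate} if $\bH=\nabla^2_{SS}E(\ba^*)$ is invertible and $\partial_iE(\ba^*)\ne0$ for all $i\notin S$.

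\subsection{Convergence Rates of A-SSR}
\begin{theorem}\label{main}
Fix any dictionary $\bPhi$ and any $\lambda,\tau,T>0$. Then A-SSR has the following properties, where $\bu^*=\mathbf b-(\bm\Omega-\mathrm{Id})\ba^*$.
\begin{itemize}
\item[(a)] For every $\bs$, $\dist(\ba(t),\Cr)\to0$ and $E(\ba(t))$ has a limit $E^*$.
\item[(b)] Under rule 1, for every $\bs$ there is $\delta>0$ with
\[
|E(\ba(t))-E^*|=O(\log t/t),\qquad \dist(\ba(t),\Cr)=O(t^{-\delta}).
\]
\item[(c)] Under rule 2, for Lebesgue almost every $\bs\in\mathbb R^M$ there is $\ba^*\in\Cr$ with
\[
\|\ba(t)-\ba^*\|+\|\bu(t)-\bu^*\|=O(1/t).
\]
Each neuron with $a_i^*=0$ fires finitely often. Unless $\ba^*=0$, the error is not $o(1/t)$.
\item[(d)] Under rule 3, for every $\bs$ there are $\ba^*\in\Cr$ and $\delta>0$ with $\|\ba(t)-\ba^*\|+\|\bu(t)-\bu^*\|=O(t^{-\delta})$.
\end{itemize}
Moreover, there is $\chi>0$, depending only on $\bPhi$, such that every point of $\Cr$ is a critical point of \eqref{opt} whenever $g'\ge0$ and $T\|\bs\|<\chi$.
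\end{theorem}

Some bound on $T$ is necessary in the last sentence, since limiting rates cannot exceed $1/T$.

The proof has six lemmas. Lemmas~\ref{fw} and~\ref{energy} describe the descent of $E$. Lemmas~\ref{generic} and~\ref{finite} show when $\Cr$ is finite. Lemma~\ref{rate} gives the local rate, and Lemma~\ref{box} removes the box.

For later use we allow the thresholds to take a constant value $\theta_i^k\in[1,\ell_k]$ on each window $[kT,(k+1)T)$, where
\begin{equation}\label{ell}
\ell_k\text{ is non-decreasing},\qquad \ell_{k+1}-\ell_k\to0,\qquad \sum_{k\ge1}\ell_k/k^2<\infty.
\end{equation}
A-SSR is the case $\ell_k=1$. For $k\ge1$ let $\ba^k=\ba(kT)$, and let $\xi_i^k\in\{0,1\}$ count the spikes of neuron $i$ in window $k$. Then $\ba^k\in K$ and
\begin{equation}\label{step}
(k+1)\ba^{k+1}=k\ba^k+R\bm\xi^k,\qquad \|\ba(t)-\ba^k\|_\infty\le R/k\quad\text{on window }k.
\end{equation}
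It therefore suffices to study the sequence $\ba^k$.

\begin{lemma}\label{fw}
Let $w_i^k=k\,\partial_iE(\ba^k)+R\theta_i^k$. There is $D$ such that $\xi_i^k=1$ if $w_i^k<-D$, and $\xi_i^k=0$ if $w_i^k>D$. Furthermore, $E(\ba^k)$ has a limit $E^*$, $\dist(\ba^k,\Cr)\to0$, and
\begin{align}
E(\ba^{k+1})&\le E(\ba^k)-\frac{G(\ba^k)}{k+1}+\frac{C\ell_k}{k^2},\label{desc}\\
G(\ba^k)^2&\le C'\Big(E(\ba^k)-E^*+C\sum_{j\ge k}\frac{\ell_j}{j^2}\Big).\label{gap}
\end{align}
\end{lemma}
\begin{proof}
On window $k$ we have $k\le Rt<k+1$. Since $\nabla E$ is Lipschitz, \eqref{grad} and \eqref{step} give $|R(\nu_i(t)-\theta_i^k)+w_i^k|\le D$ there, for a constant $D$. If $w_i^k>D$, the potential stays below the threshold. If $w_i^k<-D$, it stays above the threshold. In that case the neuron fires, because any refractory period begun before the window ends before the window does. This proves the first claim, and with it
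\begin{equation}\label{oracle}
w_i^k(R\xi_i^k-x)\le RD\qquad\text{for all }x\in[0,R].
\end{equation}
Take for $x$ a maximizer in $G_i(\ba^k)$ and sum over $i$. This gives
\[
\nabla E(\ba^k)^\top(R\bm\xi^k-\ba^k)\le-G(\ba^k)+O(\ell_k/k).
\]
Since $\ba^{k+1}-\ba^k=(R\bm\xi^k-\ba^k)/(k+1)$, Taylor's inequality yields \eqref{desc}. The errors in \eqref{desc} are summable and $E$ is bounded on $K$, so $E(\ba^k)$ converges.

The function $G$ is Lipschitz on $K$, so $|G(\ba^{j+1})-G(\ba^j)|\le L/(j+1)$ for some $L>0$. Comparison with a left Riemann sum gives
\[
\sum_{j\ge k}\frac{G(\ba^j)}{j+1}\ge\int_0^\infty\big(G(\ba^k)-Lx\big)^+dx=\frac{G(\ba^k)^2}{2L}.
\]
Summing \eqref{desc} now proves \eqref{gap}. Thus $G(\ba^k)\to0$, and $\dist(\ba^k,\Cr)\to0$ by compactness.
\end{proof}

For convex $E$ one has $G\ge E-E^*$. The next proof shows that subanalytic functions on a box satisfy this inequality asymptotically, with the same constant $1$. For this reason the rate of $E$ does not depend on a {\L}ojasiewicz exponent.

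We use three standard facts about globally subanalytic sets and functions \cite{BM,DM}. First, a subanalytic family of non-empty sets has a subanalytic selection. Second, a bounded subanalytic function $f(e)$ is $C^1$ and monotone for small $e>0$, and $f(e)=f(0+)+O(e^\beta)$ for some $\beta>0$. Third, a continuous subanalytic $G\ge0$ on $K$ that has a zero satisfies $\dist(\cdot,G^{-1}(0))\le CG^{\beta'}$ for some $\beta'>0$. Under rule 1 these facts apply to $E$, $\nabla E$ and $G$ on $K$.

\begin{lemma}\label{energy}
Under rule 1 and with $\ell_k=1$, we have $|E(\ba^k)-E^*|=O(\log k/k)$ and $\dist(\ba^k,\Cr)=O(k^{-\delta})$ for some $\delta>0$.
\end{lemma}
\begin{proof}
We claim that there are $e_0,\beta,C>0$ such that
\begin{equation}\label{loj}
G(\ba)\ge e-C(e^+)^{1+\beta}\qquad\text{whenever }\ba\in K\text{ and }e=E(\ba)-E^*\le e_0.
\end{equation}
This is trivial for $e\le0$, so assume $E^*<\max_KE$. For small $e>0$, select subanalytically a minimizer $\bp(e)$ of $G$ on $\{\ba\in K:E(\ba)=E^*+e\}$. It has a limit $\bp(0)\in K$, and $\bp(e)=\bp(0)+O(e^\beta)$. Near $0$, the functions $p_i$ and $q_i=\partial_iE(\bp)$ are monotone. The mean value theorem for integrals gives $e_i\in[0,e]$ with
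\[
e=\sum_i\int_0^eq_i\,p_i'=\sum_iq_i(e_i)\big(p_i(e)-p_i(0)\big).
\]
We can write $q_i(e_i)=\rho_iq_i(e)$ with $0\le\rho_i\le1+Ce^\beta$. If $q_i(0)=0$, this follows from monotonicity. Otherwise it follows from $q_i=q_i(0)+O(e^\beta)$ on $[0,e]$. By definition $q_i(e)(p_i(e)-p_i(0))\le G_i(\bp(e))$, and $G_i\ge0$. Hence $e\le(1+Ce^\beta)G(\bp(e))$, which implies \eqref{loj}.

Now let $\varepsilon_k=(E(\ba^k)-E^*)^+$ and $W_k=k\varepsilon_k$. Multiply \eqref{desc} by $k+1$ and apply \eqref{loj}. For large $k$,
\[
W_{k+1}\le\big(1+C\varepsilon_k^\beta/k\big)W_k+O(1/k).
\]
Eventually $C\varepsilon_k^\beta\le1/2$, so $W_k=O(\sqrt k)$. It follows that $\sum_k\varepsilon_k^\beta/k<\infty$, and the same recursion then gives $W_k=O(\log k)$. Inequality \eqref{gap} gives both $E(\ba^k)-E^*\ge-O(1/k)$ and $G(\ba^k)^2=O(\log k/k)$. The third fact above turns the latter into the distance bound.
\end{proof}

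In the next two lemmas we treat the $3^N$ open faces of $K$ separately. On a face, the coordinates in a set $S$ range over $(0,R)$, and the others are fixed at $0$ or $R$. A critical point on the face satisfies
\begin{equation}\label{face}
\bphi_i^\top\br=\lambda g'(a_i)\quad(i\in S),\qquad\br=\bs-\bPhi\ba.
\end{equation}

\begin{lemma}\label{generic}
Under rule 2, for almost every $\bs$ the set $\Cr$ is finite and all its points are non-degenerate.
\end{lemma}
\begin{proof}
The map $\lambda g'$ is a $C^1$ diffeomorphism from $(0,R)$ onto an open interval $J$. Fix a face and let $U=\{\br\in\mathbb R^M:\bphi_i^\top\br\in J\text{ for }i\in S\}$. On this open set, the first equation of \eqref{face} determines a point $\ba(\br)$ of the face. The second equation reads $\bs=F(\br)$, where $F(\br)=\br+\bPhi\ba(\br)$ is $C^1$. With $\bm\Gamma=\operatorname{diag}(\lambda g''(a_i))_{i\in S}$,
\[
\det F'(\br)=\det(\mathrm{Id}+\bPhi_S\bm\Gamma^{-1}\bPhi_S^\top)=\frac{\det(\bm\Gamma+\bPhi_S^\top\bPhi_S)}{\det\bm\Gamma}=\frac{\det\bH}{\det\bm\Gamma}.
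\]
Suppose that the face contains a degenerate critical point. Then either $\bs$ is a critical value of $F$, or $\bs=F(\br)$ with $\br$ on one of the fixed hyperplanes $\bphi_j^\top\br=\lambda g'(a_j)$, $j\notin S$. The first set of stimuli is null by Sard's theorem. The second is null because $F$ is locally Lipschitz.

Near a non-degenerate critical point, $\partial_jE\ne0$ for $j\notin S$, so all nearby critical points lie on the same face. The inverse function theorem then shows that the point is isolated. Since $\Cr$ is compact, it is finite.
\end{proof}

\begin{lemma}\label{finite}
Under rule 3, $\Cr$ is finite for every $\bPhi$ and every $\bs$.
\end{lemma}
\begin{proof}
Fix a face and absorb its fixed coordinates into $\bs$, so that $\br=\bs-\bPhi_S\ba_S$.

Suppose first that $g'$ is rational. Let $V\subset\mathbb C^S$ be the constructible set of complex solutions of \eqref{face}. Since $g'$ vanishes at infinity, $|xg'(x)|\le C(1+|g'(x)|)$ at every complex $x$ that is not a pole. On $V$ we have $\lambda|g'(a_i)|\le\|\br\|$, and therefore
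\[
\|\br\|^2=\bar\br^\top\br=\bs^\top\br-\lambda\sum_{i\in S}\bar a_i\,g'(a_i)\le C'(1+\|\br\|).
\]
So $\br$ is bounded on $V$. By Chevalley's theorem, the image of $V$ under the polynomial $\bphi_i^\top\br$ is finite or cofinite in $\mathbb C$. Being bounded, it is finite. Thus $g'(a_i)$ takes finitely many values on $V$. As $g'$ is not constant, so does $a_i$.

Suppose next that $g'(x)=\kappa e^{-\gamma x}$. We use Ax's theorem \cite{Ax}: if $f_1,\dots,f_p$, $p\ge1$, are $\mathbb Q$-linearly independent complex power series in one variable without constant term, then $\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

The real solutions of \eqref{face} form an analytic subset of $\mathbb R^S$. If infinitely many lie in $[0,R]^S$, the curve selection lemma \cite{BM} gives a non-constant analytic arc $\ba_S(\rho)$ of solutions. Put $f_i=-\gamma(a_i(\rho)-a_i(0))$, and renumber so that $f_1,\dots,f_p$ is a maximal $\mathbb Q$-independent subfamily. Then $p\ge1$, and each $a_j$ is an affine function of $f_1,\dots,f_p$. By \eqref{face}, so is each $e^{f_i}$. The transcendence degree is therefore at most $p$, a contradiction.
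\end{proof}

The local rate comes from the quadratic form of the Hessian. This form may be indefinite, but it cannot become very negative without driving the trajectory away from its limit.

\begin{lemma}\label{rate}
Assume rule 2 and \eqref{ell}. If $\ba^k$ converges to a non-degenerate $\ba^*\in\Cr$, then $\|\ba^k-\ba^*\|=O(\ell_k^2/k)$, and each neuron with $a_i^*=0$ fires finitely often.
\end{lemma}
\begin{proof}
Let $i\notin S$. Since $\ell_k=o(k)$, we have $w_i^k/k\to\partial_iE(\ba^*)\ne0$. By Lemma~\ref{fw}, $R\xi_i^k=a_i^*$ for large $k$, so $k(a_i^k-a_i^*)$ is eventually constant. This proves the last claim, and we may assume $S\ne\emptyset$.

Let $\bx^k=k(\ba_S^k-\ba_S^*)$. Then $\bx^k=o(k)$, and its increments $\bm\Delta^k=R\bm\xi_S^k-\ba_S^*$ are bounded. For a fixed \emph{center} $\bth\in\mathbb R^S$, define
\[
\bz^k=\bx^k+R\bH^{-1}\bth,\qquad Q_k=\tfrac12(\bz^k)^\top\bH\bz^k,\qquad \varrho_k=\operatorname{sgn}(Q_k)\sqrt{|Q_k|},\qquad h_k=1+\|\bm\theta_S^k-\bth\|_\infty.
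\]
Note that $\varrho_k=o(k)$. This lemma needs only $\bth=0$, while Theorem~\ref{local} uses other centers.

Taylor's formula gives $k\nabla_SE(\ba^k)=\bH\bx^k+o(1)\|\bx^k\|+O(1)$. Hence, for $k\ge k_0(\bth)$,
\[
\bw_S^k=\bH\bz^k+o(1)\|\bz^k\|+O(h_k),
\]
with an implied constant independent of $\bth$. Let $\rho=\min_{i\in S}\min(a_i^*,R-a_i^*)>0$. Taking $x=0$ or $x=R$ in \eqref{oracle} gives $w_i^k\Delta_i^k\le RD-\rho|w_i^k|$. Also $Q_{k+1}-Q_k=(\bm\Delta^k)^\top\bH\bz^k+O(1)$, and $\bH$ is invertible. So there are $c,C>0$, independent of $\bth$, such that for all large $k$
\begin{equation}\label{Q}
Q_{k+1}-Q_k\le-c\|\bz^k\|+Ch_k.
\end{equation}
Choose $c_1>0$, depending only on $c$ and $\bH$, with $c\|\bz^k\|\ge6c_1|\varrho_k|$. Let $P=\max(c_1,C/(3c_1))$. If $|\varrho_k|\ge Ph_k$, then $Q_{k+1}\le Q_k-3c_1|\varrho_k|$. Taking signed square roots gives, for either sign of $\varrho_k$,
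\begin{equation}\label{drift}
|\varrho_k|\ge Ph_k\quad\Longrightarrow\quad\varrho_{k+1}\le\varrho_k-c_1.
\end{equation}
Together with \eqref{Q}, this also gives
\begin{equation}\label{cap}
Q_{k+1}\le\max\big(Q_k,\;P^2h_k^2+Ch_k\big).
\end{equation}

Now take $\bth=0$, so that $h_k\le2\ell_k$. By \eqref{cap}, $Q_k\le O(\ell_k^2)$. Suppose that $\varrho_k\le-2P\ell_k$ at some sufficiently large $k$. Since $\ell_{k+1}-\ell_k\to0$, \eqref{drift} makes this inequality persist. Then $\varrho_k$ decreases linearly, contrary to $\varrho_k=o(k)$. Hence $|Q_k|=O(\ell_k^2)$. Finally, \eqref{Q} gives $c\|\bx^k\|\le Q_k-Q_{k+1}+2C\ell_k=O(\ell_k^2)$.
\end{proof}

\begin{lemma}\label{box}
There is $\chi=\chi(\bPhi)>0$ such that $\nabla E\ge0$ on $\Cr$ whenever $g'\ge0$ and $T\|\bs\|<\chi$.
\end{lemma}
\begin{proof}
The vectors $\bPhi^\top\br$, $\br\ne0$, have finitely many sign patterns in $\{-,0,+\}^N$. Choose a unit vector $\hat\br$ realizing each pattern, and let $\chi$ be the smallest non-zero value of $|\bphi_j^\top\hat\br|$ among these choices.

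Suppose that $\ba\in\Cr$ and $\partial_iE(\ba)<0$, so that $a_i=R$. Let $\br=\bs-\bPhi\ba$. Since $g'\ge0$, we have $\bphi_i^\top\br>0$, and $\bphi_j^\top\br\ge0$ whenever $a_j>0$. Thus $\br^\top\bPhi\ba\ge0$, which implies $\|\bPhi\ba\|\le\|\bs\|$. For the vector $\hat\br$ with the pattern of $\br$, we get $\chi R\le\hat\br^\top\bPhi\ba\le\|\bs\|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\ell_k=1$. By \eqref{step}, Lemmas~\ref{fw} and~\ref{energy} give (a) and (b). If $\Cr$ is finite, then $\ba^k$ converges to one of its points, because its steps tend to zero. So the rate in (c) follows from Lemmas~\ref{generic} and~\ref{rate}, and the rate in (d) follows from Lemma~\ref{finite} and (b). The bounds for $\bu$ follow from \eqref{grad}.

If $a_i^*>0$, then $n_i(t)-ta_i^*$ jumps by $1$ infinitely often, so $\limsup t|a_i(t)-a_i^*|\ge1/2$. Finally, a point of $\Cr$ with $\nabla E\ge0$ satisfies $a_i\partial_iE=0$ for all $i$, so Lemma~\ref{box} proves the last assertion.
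\end{proof}

\subsection{Convergence to Local Minimizers}
With fixed thresholds, A-SSR can miss every local minimizer for an open set of stimuli. Take $\bPhi=[1\ \ 1]$, $g'\ge0$, $g''<0$ and $\lambda g'(0)<s<R$. The two neurons always fire together, so every limit point is a critical point $(x,x)$ with $0<x<R$. There $E$ has negative curvature along $(1,-1)$.

To avoid this, call the windows $2^j\le k<2^{j+1}$ \emph{epoch} $j$, for $j\ge0$. During epoch $j$, neuron $i$ uses the threshold $\zeta_i^j$. The $\zeta_i^j$ are independent, with $\Pr(\zeta_i^j=l)\propto e^{-l^2}$ for $l=1,2,\dots$. Window $0$ has threshold $1$, and \eqref{model} is unchanged. Each neuron thus makes $O(\log t)$ private draws by time $t$, from a law that does not depend on the instance.

\begin{theorem}\label{local}
Assume rule 2, and fix any $\bPhi,\lambda,\tau,T$. For almost every $\bs$, with probability one, $\ba(t)$ converges to a strict local minimizer $\ba^*$ of $E$ on $K$, and
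\[
\|\ba(t)-\ba^*\|+\|\bu(t)-\bu^*\|=O(\log\log t/t),
\]
with a random implied constant. Each neuron with $a_i^*=0$ fires finitely often. If $g'\ge0$ and $T\|\bs\|<\chi$, then $\ba^*$ is a strict local minimizer of \eqref{opt}.
\end{theorem}
\begin{proof}
Fix $\bs$ as in Lemma~\ref{generic}. By the Borel--Cantelli lemma, $\|\bm\zeta^j\|_\infty=O(\sqrt{\log j})$ almost surely. So \eqref{ell} holds with $\ell_k$ a random multiple of $\sqrt{\log\log(k+16)}$. Lemmas~\ref{fw} and~\ref{rate} give convergence to a non-degenerate $\ba^*$, the rate, and the finite spike counts. It remains to show that $\bH$ has no negative eigenvalue.

Consider any point $\ba^*\in\Cr$ and integer vectors $\bth,\bm\eta\in\mathbb Z^S$ such that $\bth\pm\bm\eta$ have positive entries. Define $\bz^k$ from $\ba^*$ and the center $\bth$ as in Lemma~\ref{rate}. Let $\omega_j=1$ if $\bm\eta^\top\bz^{2^j}\le0$, and $\omega_j=-1$ otherwise. This sign is determined by $\bm\zeta^0,\dots,\bm\zeta^{j-1}$. Hence, conditionally on $\bm\zeta^0,\dots,\bm\zeta^{j-2}$, the event
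\[
\mathcal E_j=\{\bm\zeta_S^{j-1}=\bth,\ \ \bm\zeta_S^j=\bth+\omega_j\bm\eta\}
\]
has probability bounded below by a positive constant. Applying this to even $j$ shows that infinitely many $\mathcal E_j$ occur almost surely. This holds simultaneously for the countably many triples $(\ba^*,\bth,\bm\eta)$.

Fix such an outcome, and suppose that $\bH$ has a negative eigenvalue at its limit $\ba^*$. Let $C,P,c_1$ be the constants from the proof of Lemma~\ref{rate}, which do not depend on the center. Choose $\bm\eta\in\mathbb Z^S$ with
\[
\tfrac12R^2\bm\eta^\top\bH^{-1}\bm\eta\le-2P^2-C.
\]
Then choose $\bth$ as above, and a large $j$ for which $\mathcal E_j$ occurs.

In epoch $j-1$ use the center $\bth$, so that $h_k=1$. This epoch has $2^{j-1}$ steps, and it starts with $\varrho_k=o(2^j)$. By \eqref{drift}, $\varrho_k<P$ at some step of the epoch. By \eqref{cap}, $Q_{2^j}\le P^2+C$.

In epoch $j$ use the center $\bth+\omega_j\bm\eta$, and mark its quantities with a prime. Again $h_k'=1$, and
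\[
Q'_{2^j}=Q_{2^j}+R\omega_j\bm\eta^\top\bz^{2^j}+\tfrac12R^2\bm\eta^\top\bH^{-1}\bm\eta\le-P^2.
\]
So \eqref{drift} applies throughout epoch $j$, and $\varrho'_{2^{j+1}}\le-c_12^j$. For large $j$ this contradicts $\varrho_k'=o(k)$, which holds for both centers $\bth\pm\bm\eta$.

Thus $\bH$ is positive definite. Since $\partial_iE(\ba^*)\ne0$ off $S$, the point $\ba^*$ is a strict local minimizer on $K$. Under the hypotheses of Lemma~\ref{box}, a non-degenerate point has no coordinate equal to $R$, which proves the last claim.
\end{proof}

\section{A Non-Convergent Example}
We return to thresholds equal to $1$. The next theorem shows that the logarithm in Theorem~\ref{main}(b) and the words ``almost every'' in Theorem~\ref{main}(c) are both necessary.

\begin{theorem}\label{counter}
For $\lambda=1$ there are a penalty satisfying all the rules of \cite{ZYZ}, a dictionary of six unit atoms, and a stimulus with the following property. For every $T\le10^{-3}$ and $\tau\le T/100$,
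\[
\liminf_{t\to\infty}a_3(t)\le1,\qquad\limsup_{t\to\infty}a_3(t)\ge2,\qquad E(\ba(t))-E^*=\Theta(\log t/t),
\]
and $\bu(t)$ does not converge. The dictionary can be extended to an arbitrarily overcomplete one with the same property.
\end{theorem}

In the construction, the pairs $\{1,2\}$ and $\{3,4\}$ compete along a segment of critical points. Neurons $5$ and $6$ fire rarely, and each of their spikes passes the activity from one pair to the other.

\begin{proof}
Let $g(0)=0$, with $g'(x)=\frac34(21-x)$ for $x\le20$ and $g'(x)=\frac34(x-19)^{-1}$ for $x\ge20$. This penalty is non-negative and subanalytic, with $g'>0$ and $-\frac34\le g''<0$. We run the network with the first formula for $g'$ on all of $[0,\infty)$, and check in Step 5 that the rates stay below $20$.

Let $\epsilon=10^{-3}$, $\mathbf b=g'(0)\mathbf 1+(1,\,1,\,1.02,\,1.02,\,-4\epsilon,\,2\epsilon)^\top$, and
\[
\bm\Omega=10^{-3}\begin{pmatrix}
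1000&50&153&153&-50&50\\
50&1000&153&153&50&-50\\
153&153&1000&62.12&-1&1\\
153&153&62.12&1000&-1&1\\
-50&50&-1&-1&1000&0\\
50&-50&1&1&0&1000
\end{pmatrix}.
\]
This matrix is symmetric and strictly diagonally dominant, with unit diagonal. So $\bm\Omega=\bPhi^\top\bPhi$ for an invertible $\bPhi$ with unit columns, and $\bs$ is defined by $\bPhi^\top\bs=\mathbf b$.

By symmetry $n_3=n_4$. Put $A=n_1+n_2$, $B=n_3+n_4$, $d=n_1-n_2$ and $m=n_5-n_6$. A tilde denotes convolution with $\alpha$. With
\[
v=t-0.15\tilde A-0.153\tilde B,\qquad\psi=\tilde m/2-\tilde d,
\]
the potentials in \eqref{model} become
\begin{align*}
\nu_1&=v+0.1\psi-y_1/4, & \nu_5&=\epsilon(\tilde B-4t)+0.05\tilde d-n_5/4,\\
\nu_2&=v-0.1\psi-y_2/4, & \nu_6&=\epsilon(2t-\tilde B)-0.05\tilde d-n_6/4,\\
\nu_3&=\nu_4=1.02v+\epsilon\tilde m-y_3/4.
\end{align*}

\emph{Step 1: preliminary bounds.} A spike lowers the neuron's own potential by $1/4$. Within time $T$ each $\tilde n_j$ grows by at most $1$, and the negative entries in any row of $\bm\Omega$ have total size at most $0.052$. So a potential recovers less than $0.06$ during a refractory period. By induction, $\nu_i\le1$ always, with equality exactly at the spikes of neuron $i$.

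We always have $y_i\le1.01$, and $y_i<10^{-5}$ at the spike times of neuron $i$. For $t\ge T$, the interval $(t-T,t)$ contains at most six spikes. It therefore contains a \emph{quiet time} $t'$, with no spike in $[t'-T/8,t']$. At such a time every $y_i(t')\le1.01e^{-12.5}<10^{-5}$. Since $\dot v\le1$, we have $v(t)\le v(t')+10^{-3}$.

We now prove by induction over the spike times that $d,m\in\{0,1\}$ always. In Steps 2 and 3, assume this on $[0,t]$. Then $\tilde d,\tilde m\in[0,1]$ on $[0,t]$.

\emph{Step 2: neurons 1 and 2 alternate.} At a quiet time, $\nu_3\le1$ gives $1.02v\le1+10^{-5}$. Hence $v\le0.982$ on $[0,t]$. Any spike of neurons $1$--$4$ requires $v\ge0.9$, and before the next such spike $v$ loses at most $4\cdot0.153\cdot1.01<0.62$. Before the first such spike, $v$ equals the elapsed time. Thus
\begin{equation}\label{v}
0\le v\le0.982.
\end{equation}
If neuron $1$ fires, then $\psi\ge0.18$. This forces $\tilde m\ge0.36$ and $\tilde d\le0.32$. So $d\le\tilde d+y_1<1$, that is, $d=0$. If neuron $2$ fires, then $\tilde d\ge-\psi\ge0.18$. So $d\ge\tilde d-y_2>0$, that is, $d=1$. Hence $d\in\{0,1\}$ just after $t$.

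\emph{Step 3: neurons 5 and 6 alternate.} Let $t_0<t$ be the last spike time of neuron $5$ or $6$, with $t_0=0$ if there is none. Let $\Delta$ denote the increment from $t_0+$ to $t$.

Suppose that $m=0$ on $(t_0,t]$. Then $\nu_6(t_0+)\le3/4$. From time $t_0+T$ on, $\tilde m\le e^{-100}$, so neuron $1$ cannot fire. In $[t_0,t)$, neuron $1$ therefore fires at most once and neuron $2$ at most twice. Hence $\Delta\tilde A\le3+2.02<6$. By \eqref{v}, $0.153\,\Delta\tilde B\ge\Delta t-1.9$, so $\Delta\tilde B\ge6\Delta t-13$. It follows that
\[
\nu_6(t)\le0.75+0.013+0.05<1,\qquad\Delta\nu_5\ge2\epsilon\Delta t-0.1.
\]

Suppose instead that $m=1$ on $(t_0,t]$. Then $\nu_5(t_0+)=3/4$. At any quiet time in $(t_0,t)$ we have $|\psi|\ge0.4999$, so $\nu_1,\nu_2\le1$ gives $v\le0.951$. From time $t_0+T$ on, we thus have $v\le0.952$ and $\nu_3\le1.02\cdot0.952+\epsilon<1$. Neurons $3$ and $4$ fire at most once each in $[t_0,t)$, so $\Delta\tilde B\le2+2.02<5$. It follows that
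\[
\nu_5(t)\le0.75+0.005+0.05<1,\qquad\Delta\nu_6\ge2\epsilon\Delta t-0.1.
\]
In both cases $m\in\{0,1\}$ just after $t$, which completes the induction.

\emph{Step 4: oscillation.} Both $\nu_5(t_0+)$ and $\nu_6(t_0+)$ are at least $-C(1+t_0)$. By the linear growth in Step 3, the next spike of neuron $5$ or $6$ comes by time $C'(1+t_0)$. So these two neurons alternate forever, and $n_6(t)\ge c\log t$ for large $t$.

At a spike of neuron $5$ we have $B\ge\tilde B>4t$, so $a_3>2$. At a spike of neuron $6$ we have $\tilde B\le2t-1000$, so $B<2t$ and $a_3<1$. Thus $a_3$ does not converge, and neither does $u_5=b_5+2\epsilon a_3+O(1/t)$.

Since $n_3$ is non-decreasing, time at least doubles between a spike of neuron $5$ and the next spike of neuron $6$. Hence $n_6(t)=\Theta(\log t)$. On $\{a_3=a_4\}$, expansion of the objective gives, for a constant $E_0$,
\begin{align*}
E(\ba)-E_0={}&\frac{\big(1-0.15(a_1+a_2)-0.306a_3\big)^2}{0.3}+0.05(a_1-a_2)^2+\frac{a_5^2+a_6^2}{8}\\
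&-(a_5-a_6)\big(0.05(a_1-a_2)+2\epsilon a_3\big)+\epsilon(4a_5-2a_6).
\end{align*}
Because $v$, $d$ and $m$ are bounded, the right side equals $2\epsilon n_6(t)/t+O(1/t)$ along the trajectory. So $E^*=E_0$ and $E(\ba(t))-E^*=\Theta(\log t/t)$.

\emph{Step 5: range of the rates.} No spike occurs before time $0.9$. For $t\ge0.9$, \eqref{v} gives $A+B\le t/0.15+4.04\le12t$. At a spike of neuron $5$, the equation $\nu_5=1$ gives $n_5/4+0.95\le3\epsilon t$, so $n_5+1\le t$. Hence $n_6\le n_5\le t$ always, and $\|\ba(t)\|_1\le14$. The trajectory is therefore the same for the penalty $g$ defined at the start.

Finally, append any number of unit atoms $\bphi$ with $\bphi^\top\bs\le0$. Their potentials are at most $(14-g'(0))t\le0$. They never fire, and the first six neurons are unaffected.
\end{proof}

\section{Conclusion}
Sampled once per refractory period, A-SSR is an inexact Frank--Wolfe method on a box. This gives sharp rates for the firing rates and for the objective without convexity, and it shows how random thresholds lead to local minimizers. Subanalyticity alone does not make the firing rates converge, but they do converge on every input for the exponential, logarithmic and arctangent penalties. Our constants depend on the instance, and we have not determined the best exponent in Theorem~\ref{main}(d) for degenerate inputs.

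\end{document}
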